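# On Ex Post Stability of Mean Field Equilibria without a Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a mean field equilibrium remains an approximate Nash equilibrium when the average state does not concentrate, and whether it remains one after the agents have seen each other's states. We consider $N$ agents with states in an arbitrary separable Banach space, coupled through a Lipschitz price. We determine both worst-case errors, up to universal constants, for general, monotone, potential and convex potential prices. For monotone or potential prices, the error in hindsight is no worse than for linear prices of the same kind. By Grothendieck's theorem it is of order $N^{-1/2}$ on $C[0,1]$, while on $L^1$ it need not vanish. If the price is the marginal of a convex social cost, it is of order $N^{-1/2}$ on every space. For $\gamma$-Hölder couplings through the empirical distribution, we show that the optimal dimension-free exponent is $\gamma^2/(1+\gamma)$.

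## I. Introduction

Mean field games replace the random aggregate of a large population by a deterministic quantity, against which each agent optimizes separately [1], [2]. The usual justification is the law of large numbers. The aggregate is close to its expectation, so the cost it imposes is close to the predicted one, and the mean field strategies form an $\epsilon$-Nash equilibrium.

Li, Zhang and Zhao [3] carried out this argument for heterogeneous agents with states in a Hilbert space, each paying a Lipschitz price $F(m)$ that depends on the average state $m$. They also showed that the equilibrium solves a social welfare problem when $F$ is the gradient of a convex function. Their sequel [4] gives the rate $N^{-1/2}$. For couplings that are Lipschitz in a Wasserstein distance on $\mathbb R^d$, the same reasoning gives the rate $N^{-1/d}$ for large $d$ [5], [6]. Dimension-free estimates are available under additional smoothness [7], or under Lipschitz continuity in a weaker metric in which empirical measures converge quickly [8]. Uniformity over initial states is studied in [9]. A stronger property, stability in hindsight, was established by Kalai [10] for large games with finitely many types and actions. It was extended in [11], [12] to infinite sets, under compactness and continuity assumptions.

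This paper examines the role of the Hilbert space in [3]. The model makes sense in any Banach space, with prices in the dual space. In natural spaces such as $L^1$ and $C[0,1]$, however, the law of large numbers fails for heterogeneous agents with bounded second moments. Our contributions are the following.

First, we determine the ex ante and ex post (hindsight) errors of mean field equilibria in every separable Banach space (Theorem 1). The main step shows that a nonlinear monotone or potential price fluctuates no more than the worst linear one. Second, we characterize the spaces on which Kalai's property holds for the Nash equilibria of all Lipschitz games (Theorem 2), and show that the welfare condition of [3] guarantees it on every space (Theorem 3). Third, we treat couplings through the distribution, a direction proposed in [3], and find the optimal dimension-free exponent (Theorem 4).

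These results show that the price can be predictable even when the aggregate that determines it is not. They also show that the welfare condition of [3] provides stability as well as efficiency. Its two parts, monotonicity and the existence of a potential, each suffice ex ante. On $L^1$, neither suffices by itself ex post.

Section II formulates the problem, and Section III characterizes the errors. Section IV treats Nash equilibria and social optima, and Section V treats couplings through the distribution. Section VI evaluates the errors on concrete spaces.

## II. Problem Formulation

This section states the game of [3] in a Banach space and defines the errors to be studied.

### A. The Mean Field Game

Let $\mathcal X\ne\{0\}$ be a real separable Banach space, and write $y\cdot x$ for the action of $y\in\mathcal X^*$ on $x\in\mathcal X$. There are $N\ge2$ agents. Agent $i$ selects a control $u_i$ from a set $\mathcal U_i$ and has state $x_i=f_i(u_i,\omega_i)\in\mathcal X$, where $\omega_i$ is its noise. Its cost is
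$$V_i(x_i,u_i)+F(m)\cdot x_i,\qquad m=\frac1N\sum_{j=1}^Nx_j .$$

**Assumption 1.** (i) The noises are mutually independent. (ii) For every control, $x_i$ is measurable and $\mathbb E\|x_i\|^2\le1$. (iii) The function $\bar V_i(u_i)=\mathbb EV_i(x_i,u_i)$ is finite and bounded below. (iv) $F:\mathcal X\to\mathcal X^*$ is 1-Lipschitz.

Put $m_{-i}=m-x_i/N$. Given $m_{-i}=z$, the expected cost of agent $i$ is
$$J_i(u_i,z)=\bar V_i(u_i)+\mathbb E\,[F(z+x_i/N)\cdot x_i].$$
We write $x_i'$ for the state under an alternative control $u_i'$.

**Definition 1.** The *ex ante error*, the *ex post error* and the *mean field error* of a profile $u$ are
$$\begin{aligned}
\epsilon(u)&=\max_i\,\sup_{u_i'}\ \mathbb E\,[J_i(u_i,m_{-i})-J_i(u_i',m_{-i})],\\
\rho(u)&=\max_i\ \mathbb E\sup_{u_i'}\,[J_i(u_i,m_{-i})-J_i(u_i',m_{-i})],\\
\delta(u)&=\max_i\,\sup_{u_i'}\,[\bar V_i(u_i)-\bar V_i(u_i')+F(\mathbb Em)\cdot(\mathbb Ex_i-\mathbb Ex_i')].
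\end{aligned}$$
The profile is a *Nash equilibrium* if $\epsilon(u)=0$, and a *mean field equilibrium* if $\delta(u)=0$.

The condition $\delta(u)=0$ is the system of mean field equations in [3]. The error $\rho(u)\ge\epsilon(u)$ is the expected gain of an agent who observes all other states before choosing a control. It is an expected-value form of the regret in [10]. The supremum defining it is lower semicontinuous in $m_{-i}$, hence measurable.

**Remark 1.** If $F$ is $L$-Lipschitz and $\mathbb E\|x_i\|^2\le C$, the error terms in Sections III and IV are multiplied by $LC$. The model in [3] also contains a common cost $G(m)$. If $|G(x)-G(x')|\le L_G(1+\|x\|+\|x'\|)\|x-x'\|$, this cost changes $\epsilon$ and $\rho$ by at most $10L_G/N$, so we omit it.

### B. Examples

*1) Loads.* Suppose each agent draws one unit of energy during one of $n$ equal subintervals of $[0,1]$, selected uniformly at random. Its load has norm $\sqrt n$ in $L^2$ and norm $1$ in $L^1$. Bounds that are uniform in $n$ therefore call for $\mathcal X=L^1[0,1]$. But then $\|m-\mathbb Em\|\ge2(1-N/n)$.

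*2) Trajectories.* Suppose the states are continuous paths with $\mathbb E\sup_t|x_i(t)|^2\le1$, and the price is a signed measure in time. Then $\mathcal X=C[0,1]$. This space contains an isometric copy of $L^1[0,1]$, so again $m$ need not be close to $\mathbb Em$.

### C. The Worst-Case Errors

We distinguish four classes of prices.

- $\mathrm{lip}$ consists of all 1-Lipschitz maps $F:\mathcal X\to\mathcal X^*$.
- $\mathrm{mon}$ consists of those with $(F(x)-F(x'))\cdot(x-x')\ge0$ for all $x,x'$.
- $\mathrm{pot}$ consists of those of the form $F=\Phi'$, where $\Phi:\mathcal X\to\mathbb R$ is Fréchet differentiable.
- $\mathrm{cvx}=\mathrm{mon}\cap\mathrm{pot}$ consists of those for which $\Phi$ is convex. This is the welfare condition of [3].

For a class $\mathcal C$, let $\epsilon_N^{\mathcal C}$ and $\rho_N^{\mathcal C}$ be the suprema of $\epsilon(u)$ and $\rho(u)$ over all mean field equilibria of all $N$-agent games on $\mathcal X$ with $F\in\mathcal C$.

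Throughout, $g_1,g_2,\dots$ are independent standard Gaussian variables, independent of everything else. For a bounded linear operator $A$ defined on $\mathcal X$, let
$$T_N(A)=\sup_{\|v_i\|\le1}\frac1N\,\mathbb E\Big\|\sum_{i=1}^Ng_iAv_i\Big\|,$$
and define
$$\tau_N=T_N(\mathrm{Id}_{\mathcal X}),\qquad \beta_N^{\mathcal C}=\sup\{T_N(A):A\in\mathcal C\text{ linear}\}.$$
These are normalized Gaussian type constants [13]. The number $\tau_N$ measures the speed of the law of large numbers in $\mathcal X$. The linear members of $\mathrm{mon}$ are the contractions with $Av\cdot v\ge0$, and those of $\mathrm{pot}$ are the symmetric contractions.

Fix unit vectors $e\in\mathcal X$ and $e^*\in\mathcal X^*$ with $e^*\cdot e=1$. Since $x\mapsto(e^*\cdot x)e^*$ belongs to all four classes,
$$\sqrt{2/(\pi N)}\le\beta_N^{\mathcal C}\le\beta_N^{\rm lip}\le\tau_N\le\sqrt{2/\pi}.\tag{1}$$
Our objective is to express the eight worst-case errors through these constants.

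## III. Characterizing the Ex Ante and Ex Post Errors

In this section we first reduce the errors to the bias and the fluctuation of the price. We then estimate these two quantities without using any concentration of $m$.

**Lemma 1.** Every profile satisfies
$$|\epsilon(u)-\delta(u)|\le2\,\|\mathbb EF(m)-F(\mathbb Em)\|+4/N,\tag{2}$$
$$|\rho(u)-\delta(u)|\le2\,\mathbb E\|F(m)-F(\mathbb Em)\|+4/N,\tag{3}$$
$$\rho(u)-\epsilon(u)\le2\,\mathbb E\|F(m)-\mathbb EF(m)\|+8/N.\tag{4}$$

*Proof.* The function
$$\Lambda_i(y)=\sup_{u_i'}\,[\bar V_i(u_i)-\bar V_i(u_i')+y\cdot(\mathbb Ex_i-\mathbb Ex_i')]$$
is finite and 2-Lipschitz on $\mathcal X^*$. For every control,
$$|J_i(u_i',z)-\bar V_i(u_i')-F(z)\cdot\mathbb Ex_i'|\le1/N.$$
Also, $\mathbb E\|F(m)-F(m_{-i})\|\le1/N$. Hence the $i$th terms in $\epsilon(u)$ and $\rho(u)$ are within $4/N$ of $\Lambda_i(\mathbb EF(m))$ and $\mathbb E\Lambda_i(F(m))$, respectively. The $i$th term in $\delta(u)$ equals $\Lambda_i(F(\mathbb Em))$. The three inequalities follow. ∎

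In Lemmas 2 and 4, $a\in\mathcal X$ is arbitrary, $\zeta_1,\dots,\zeta_N$ are independent centered random vectors in $\mathcal X$, and
$$Z=\sum_i\zeta_i,\qquad s^2=\sum_i\mathbb E\|\zeta_i\|^2<\infty.$$
In the game we take $a=\mathbb Em$ and $\zeta_i=(x_i-\mathbb Ex_i)/N$, so that
$$a+Z=m,\qquad s\le2/\sqrt N.\tag{5}$$

The next lemma combines the leave-one-out step of [3, Lemma 3] with three classical devices: Minty's test points [14] (compare the transportation formula in [15]), Landau's interpolation argument, and the cocoercivity of convex gradients [16].

**Lemma 2.**

(i) If $F\in\mathrm{lip}$, then $|\mathbb E[F(a+Z)\cdot Z]|\le s^2$.

(ii) If $F\in\mathrm{mon}\cup\mathrm{pot}$, then $\|\mathbb EF(a+Z)-F(a)\|\le2s$.

(iii) If $F\in\mathrm{cvx}$, then $\mathbb E\|F(a+Z)-F(a)\|^2\le s^2$.

*Proof.* (i) By independence, $\mathbb E[F(a+Z-\zeta_i)\cdot\zeta_i]=0$. Thus $|\mathbb E[F(a+Z)\cdot\zeta_i]|\le\mathbb E\|\zeta_i\|^2$, and we sum over $i$.

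(ii) We may assume $s>0$. Put $b=\mathbb EF(a+Z)-F(a)$. It suffices to prove
$$b\cdot h\le s^2+\|h\|^2\qquad(h\in\mathcal X),\tag{6}$$
and then take the supremum over $\|h\|=s$. If $F$ is monotone, (i) gives
$$0\le\mathbb E[(F(a+Z)-F(a+h))\cdot(Z-h)]\le s^2-b\cdot h+\|h\|^2,$$
which is (6). If $F=\Phi'$, define
$$\Delta(x)=\mathbb E\Phi(x+Z)-\Phi(x)=\int_0^1\mathbb E[F(x+tZ)\cdot Z]\,dt .$$
Applying (i) to $tZ$ shows that $|\Delta(x)|\le s^2/2$ for all $x$. Therefore
$$s^2\ge\Delta(a+h)-\Delta(a)=\int_0^1\big(\mathbb EF(a+th+Z)-F(a+th)\big)\cdot h\,dt\ge b\cdot h-\|h\|^2 .$$

(iii) For all $x$ and $h$, convexity and the Lipschitz bound give
$$\Phi(a)+F(a)\cdot(x+h-a)\le\Phi(x+h)\le\Phi(x)+F(x)\cdot h+\tfrac12\|h\|^2 .$$
Optimizing over $h$ yields
$$\tfrac12\|F(x)-F(a)\|^2\le\Phi(x)-\Phi(a)-F(a)\cdot(x-a).$$
At $x=a+Z$, the right side has mean $\Delta(a)\le s^2/2$. ∎

We next treat Gaussian noise, using Pisier's inequality with Maurey's rotation proof [17]. The splitting and smoothing steps are standard.

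**Lemma 3.** Let $a,w_1,\dots,w_N\in\mathcal X$ and $r^2=\sum_i\|w_i\|^2$.

(i) Every bounded linear $A$ satisfies $\mathbb E\|\sum_ig_iAw_i\|\le2\sqrt N\,T_N(A)\,r$.

(ii) Let $\mathcal C$ be any of the four classes and $F\in\mathcal C$. Let $\psi\in C^1(\mathbb R)$ have bounded derivative, and put $Y=F(a+\sum_i\psi(g_i)w_i)$. Then
$$\mathbb E\|Y-\mathbb EY\|\le\pi\sqrt N\,\beta_N^{\mathcal C}\,r\,\big(\mathbb E\psi'(g_1)^2\big)^{1/2}.$$

*Proof.* (i) Scale so that $r^2=N$, discard zero vectors, and let $k_i=\lceil\|w_i\|^2\rceil$. Then $g_iw_i$ is distributed as a sum of $k_i$ independent standard Gaussian multiples of $w_i/\sqrt{k_i}$. These vectors have norm at most 1, and $\sum_ik_i\le2N$. Dividing them into two groups of at most $N$ gives the bound $2NT_N(A)$.

(ii) We first smooth $F$. Take a dense sequence $(e_k)$ in the unit sphere and independent standard Gaussians $\eta_k$. For $\sigma>0$, put
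$$\Xi=\sum_{k\ge1}2^{-k}\eta_ke_k,\qquad F_\sigma(x)=\mathbb EF(x+\sigma\Xi).$$
Then $F_\sigma\in\mathcal C$ and $\sup_x\|F_\sigma(x)-F(x)\|\le\sigma$, so it suffices to treat $F_\sigma$.

Shifting $\eta_k$ shows that the derivative of $F_\sigma$ in direction $e_k$ is $2^k\sigma^{-1}\mathbb E[\eta_kF(x+\sigma\Xi)]$, which is continuous in $x$. Thus $F_\sigma$ is $C^1$ on each translate of $\operatorname{span}(e_1,\dots,e_n)$. The quotients $(F_\sigma(x+tv)-F_\sigma(x))/t$ are 1-Lipschitz in $v$. By density, they converge as $t\to0$ for every $v\in\mathcal X$. The limit $A_xv$ is linear in $v$, has norm at most $\|v\|$, and is continuous in $x$.

If $F$ is monotone, then $A_xv\cdot v\ge0$. If $F$ has a potential, then $A_x$ is symmetric, by equality of mixed partial derivatives. In every case $A_x\in\mathcal C$.

Now put $f(t)=F_\sigma(a+\sum_i\psi(t_i)w_i)$, a $C^1$ function on $\mathbb R^N$. Let $g'$ be an independent copy of $g=(g_1,\dots,g_N)$, and set $g^\theta=g\sin\theta+g'\cos\theta$. The pair $(g^\theta,dg^\theta/d\theta)$ has the law of $(g,g')$. Integrating over $0\le\theta\le\pi/2$ gives
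$$\mathbb E\|f(g)-\mathbb Ef(g)\|\le\mathbb E\|f(g)-f(g')\|\le\frac\pi2\,\mathbb E\Big\|\sum_ig_i'\,\partial_if(g)\Big\|.$$
Given $g$, we have $\partial_if(g)=A(\psi'(g_i)w_i)$ with the same linear $A\in\mathcal C$ for all $i$. Apply (i) conditionally on $g$, and then Jensen's inequality. ∎

Lemma 2(ii) holds at every base point. We can therefore apply it at the *realized* aggregate, and add further noise that makes the sum conditionally Gaussian. This may move the aggregate by a large amount, but it moves the conditional mean of the price by only $O(s)$. This is the idea behind part (ii) below.

**Lemma 4.**

(i) $\mathbb E\|Z\|\le6\sqrt N\,\tau_N\,s$.

(ii) If $F\in\mathcal C$, where $\mathcal C$ is $\mathrm{mon}$ or $\mathrm{pot}$, then
$$\mathbb E\|F(a+Z)-F(a)\|\le25\sqrt N\,\beta_N^{\mathcal C}\,s .$$

(iii) If $F\in\mathrm{lip}$, then
$$\mathbb E\|F(a+Z)-\mathbb EF(a+Z)\|\le9\sqrt N\,(\beta_N^{\rm lip})^{2/3}s .$$

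*Proof.* Let $\zeta'$ be an independent copy of $\zeta=(\zeta_i)$. Put $\kappa=\sqrt{\pi/2}$ and
$$w_i=\kappa(\zeta_i-\zeta_i'),\quad r^2=\sum_i\|w_i\|^2,\quad Q=\sum_i|g_i|w_i,\quad\Gamma=\sum_ig_iw_i .$$
Then $\mathbb Er\le2\kappa s\le3s$. The $w_i$ are independent and symmetric, so $Q$ and $\Gamma$ have the same law. Given $\zeta$, the terms $|g_i|w_i$ are independent with means $\zeta_i$, because $\kappa\,\mathbb E|g_i|=1$.

(i) Since $Z=\mathbb E[Q\mid\zeta]$, we have $\mathbb E\|Z\|\le\mathbb E\|\Gamma\|$. Apply Lemma 3(i) conditionally on $(w_i)$.

(ii) Write
$$|g_i|w_i-\zeta_i=(\kappa|g_i|-1)\zeta_i-\kappa|g_i|\zeta_i'.$$
The $L^2$ norm of this vector is at most $\sqrt{\kappa^2-1}+\kappa\le3$ times that of $\zeta_i$. Apply Lemma 2(ii) conditionally on $\zeta$, with base point $a+Z$ and centered sum $Q-Z$. By Jensen's inequality,
$$\mathbb E\big\|\mathbb E[F(a+Q)\mid\zeta]-F(a+Z)\big\|\le6s .$$
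Consequently,
$$\mathbb E\|F(a+Z)-F(a)\|\le6s+\mathbb E\|F(a+\Gamma)-F(a)\|.\tag{7}$$
Now condition on $(w_i)$. By Lemma 2(ii), the conditional mean of $F(a+\Gamma)$ is within $2r$ of $F(a)$. By Lemma 3(ii) with $\psi(t)=t$, the mean distance of $F(a+\Gamma)$ from its conditional mean is at most $\pi\sqrt N\beta_N^{\mathcal C}r$. Hence (7) is at most $(12+3\pi\sqrt N\beta_N^{\mathcal C})s$. Finally, $1\le\kappa\sqrt N\beta_N^{\mathcal C}$ by (1), and $12\kappa+3\pi<25$.

(iii) This time let $w_i=(\zeta_i-\zeta_i')/2$ and $r^2=\sum_i\|w_i\|^2$, so that $\mathbb Er\le s$. Put
$$Z'=\sum_i\zeta_i',\qquad c=a+\tfrac12(Z+Z'),\qquad R=\sum_i\operatorname{sgn}(g_i)w_i.$$
Exchanging $\zeta_i$ and $\zeta_i'$ whenever $g_i<0$ shows that $(a+Z,a+Z')$ has the law of $(c+R,c-R)$. It therefore suffices to bound $\mathbb E\|F(c+R)-F(c-R)\|$.

Take $\psi(t)=\tanh(t/\lambda)$ with $\lambda>0$. Bounding the Gaussian density by $(2\pi)^{-1/2}$ gives
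$$\mathbb E|\operatorname{sgn}(g_1)-\psi(g_1)|\le\lambda,\qquad\mathbb E\psi'(g_1)^2\le1/\lambda .$$
Condition on $(\zeta,\zeta')$ and put $Y=F(c+\sum_i\psi(g_i)w_i)$. By Lemma 3(ii) and $\sum_i\|w_i\|\le\sqrt Nr$, the mean distance from $F(c+R)$ to the conditional mean of $Y$ is at most
$$\sqrt N\,r\,\big(\lambda+\pi\beta_N^{\rm lip}\lambda^{-1/2}\big).$$
The same holds for $F(c-R)$, which has the same conditional law. Choose $\lambda=(\beta_N^{\rm lip})^{2/3}$ and use $2(1+\pi)<9$. ∎

These lemmas lead to the main result.

**Theorem 1.** For every $\mathcal X$ and every $N\ge2$, each worst-case error is bounded above and below by positive universal multiples of the corresponding entry of the following table.

| Class $\mathcal C$ | Ex ante error $\epsilon_N^{\mathcal C}$ | Ex post error $\rho_N^{\mathcal C}$ |
|---|---|---|
| $\mathrm{lip}$ | $\tau_N$ | $\tau_N$ |
| $\mathrm{mon}$ | $N^{-1/2}$ | $\beta_N^{\rm mon}$ |
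| $\mathrm{pot}$ | $N^{-1/2}$ | $\beta_N^{\rm pot}$ |
| $\mathrm{cvx}$ | $N^{-1/2}$ | $N^{-1/2}$ |

*Proof.* Let $\delta(u)=0$. Combining (2), (3) and (5) with Lemmas 2 and 4 gives
$$\begin{aligned}
\mathrm{lip}:&\quad\epsilon(u)\le\rho(u)\le24\,\tau_N+4/N,\\
\mathrm{mon},\ \mathrm{pot}:&\quad\epsilon(u)\le8/\sqrt N+4/N,\qquad\rho(u)\le100\,\beta_N^{\mathcal C}+4/N,\\
\mathrm{cvx}:&\quad\epsilon(u)\le\rho(u)\le4/\sqrt N+4/N .
\end{aligned}$$
By (1), the terms $4/N$ can be absorbed. This proves the upper bounds.

For the lower bounds, let all $V_i$ vanish. Agent 1 chooses a deterministic state $x_1=u_1$ in the unit ball. Each agent $j\ge2$ has a single control and state $g_jv_j$, where $\|v_j\|\le1$. If $F(0)=0$, then $u_1=0$ gives a mean field equilibrium in which agent 1 has cost zero. We use three prices.

(a) Take $F(x)=(e^*\cdot x)_+e^*$, which belongs to $\mathrm{cvx}$, and $v_j=e$. The deviation $u_1'=-e$ gains
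$$\frac1N\,\mathbb E(\sqrt{N-1}\,g_1-1)_+\ge\frac{\mathbb E(g_1-1)_+}{\sqrt{2N}}\ge\frac1{20\sqrt N}.$$
Thus all eight errors are at least $1/(20\sqrt N)$.

(b) Take $F(x)=\|x\|e^*$. The same deviation gains at least $\mathbb E\|m_{-1}\|-1/N$. Omitting one vector in the definition of $\tau_N$ loses at most $1/N$. Taking the supremum over the $v_j$ gives $\epsilon_N^{\rm lip}\ge\tau_N-2/N$.

(c) Take a linear $F=A\in\mathcal C$. After observing $m_{-1}$, agent 1 can gain at least $\|Am_{-1}\|-1/N$. Hence $\rho_N^{\mathcal C}\ge\beta_N^{\mathcal C}-2/N$.

By (a), the loss $2/N$ in (b) and (c) is at most 40 times the error being estimated. This proves the lower bounds. ∎

Theorem 1 shows that the law of large numbers is necessary for general prices, and unnecessary ex ante for monotone or potential ones. For these prices, stability in hindsight is decided entirely by the linear operators from $\mathcal X$ to $\mathcal X^*$.

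**Remark 2.** In a Hilbert space all entries have order $N^{-1/2}$, which recovers the bound of [4]. Concentration inequalities for vector-valued functions, such as [18], control the fluctuation of $F(m)$ when the target $\mathcal X^*$ has nontrivial type. They do not locate its mean. They also give no decay on $C[0,1]$, where neither the space nor its dual has nontrivial type. Section VI shows that Lemma 4(ii) gives the optimal rate there.

## IV. Connection to Nash Equilibria and Social Welfare Optimization

The preceding lemmas apply to every profile. This section uses them for the equilibria of the finite game and for the social optima.

**Theorem 2.** Every profile satisfies
$$\rho(u)\le\epsilon(u)+36\,(\beta_N^{\rm lip})^{2/3}+8/N .$$
If $F\in\mathcal C$, where $\mathcal C$ is $\mathrm{mon}$ or $\mathrm{pot}$, then also
$$\rho(u)\le\epsilon(u)+200\,\beta_N^{\mathcal C}+8/N.$$
Conversely, for each of the four classes, the supremum of $\rho(u)$ over exact Nash equilibria of games with $F\in\mathcal C$ is at least $\beta_N^{\mathcal C}-3/N$.

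In particular, the ex post error tends to zero uniformly over the Nash equilibria of all Lipschitz games on $\mathcal X$ if and only if $\beta_N^{\rm lip}\to0$.

*Proof.* The first bound follows from (4), (5) and Lemma 4(iii). The second follows from (4), (5) and Lemma 4(ii), since
$$\mathbb E\|F(m)-\mathbb EF(m)\|\le2\,\mathbb E\|F(m)-F(\mathbb Em)\|.$$
For the converse, set $V_1=\|x_1\|/N$ in game (c) above. The expected cost of $u_1$ becomes $(\|u_1\|+Au_1\cdot u_1)/N\ge0$, so $u_1=0$ gives an exact Nash equilibrium. The gain in hindsight decreases by at most $1/N$. ∎

Now let $F=\Phi'\in\mathrm{cvx}$. The social cost of [3], divided by $N$, is
$$\mathcal W(u)=\frac1N\sum_i\bar V_i(u_i)+\Phi(\mathbb Em).$$

**Theorem 3.** On every $\mathcal X$, each minimizer $u$ of $\mathcal W$ satisfies $\rho(u)\le4/\sqrt N+6/N$. Moreover, every profile satisfies
$$\mathcal W(u)-\inf\mathcal W\le\epsilon(u)+\frac4{\sqrt N}+\frac4N,\qquad\rho(u)\le\epsilon(u)+\frac8{\sqrt N}+\frac8N .$$

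*Proof.* By Lemma 2(iii), the right sides of (2) and (3) are at most $4/\sqrt N+4/N$. Adding the two inequalities gives the last bound.

The tangent inequality for $\Phi$ at $\mathbb Em$ gives $\mathcal W(u')\ge\mathcal W(u)-\delta(u)$ for all $u'$. Together with (2), this gives the welfare bound.

Finally, let $u$ minimize $\mathcal W$, and change only the control of agent $i$. Then $\mathbb Em$ moves by at most $2/N$, so
$$0\le\bar V_i(u_i')-\bar V_i(u_i)+F(\mathbb Em)\cdot(\mathbb Ex_i'-\mathbb Ex_i)+2/N .$$
Thus $\delta(u)\le2/N$, and (3) completes the proof. ∎

Under the welfare condition, a planner can therefore publish the realized states without creating a significant incentive to deviate. No convexity of the individual problems is needed.

## V. Extending the Bounds to Couplings through the Distribution

In this section the price depends on the empirical distribution. It is defined only on probability measures, and is only Hölder continuous.

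Let $S$ be a Polish space, for example a path space, and let $\chi:S\to[0,\infty)$ be measurable. Write $y\cdot\mu=\int y\,d\mu$ and $\|\mu\|_\chi=\int\chi\,d|\mu|$. Agent $i$ has position $\xi_i=f_i(u_i,\omega_i)\in S$, and its state $x_i$ is the Dirac mass at $\xi_i$. Thus $m$ is the empirical distribution and $\mathbb Ex_i$ is the law of $\xi_i$. We replace Assumption 1(ii) and (iv) by the following.

**Assumption 2.** (i) For every control, $\mathbb E\chi(\xi_i)\le1$. (ii) For each probability measure $\mu$ with $\chi\cdot\mu<\infty$, $F(\mu)$ is a bounded function on $S$, and $F(\mu)(\xi)$ is jointly measurable. (iii) For some $\gamma\in(0,1]$,
$$\|F(\mu)-F(\nu)\|_\infty\le\|\mu-\nu\|_\chi^\gamma .$$

Definition 1 is unchanged, with an outer expectation in $\rho$ if necessary. Monotonicity is now the Lasry–Lions condition [1]. We call $F$ potential if some $\Phi$ satisfies
$$\Phi(\nu)-\Phi(\mu)=\int_0^1F(\mu+t(\nu-\mu))\cdot(\nu-\mu)\,dt .$$

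**Theorem 4.** Let $q=N^{-\gamma^2/(1+\gamma)}$, and let $u$ be a mean field equilibrium. If $F$ is monotone or potential, then $\epsilon(u)\le48q$. If it is both, then $\rho(u)\le40q$.

For every $\gamma$ the exponent is optimal. There are games with finite $S$, $\chi\equiv1$, identical agents and a monotone potential price that have a mean field equilibrium with $\epsilon(u)\ge(\frac13-o(1))q$ as $N\to\infty$.

*Proof.* Let $K$ be the set of probability measures $\nu$ with $\chi\cdot\nu\le1$. Put $\bar m=\mathbb Em\in K$ and $H=F-F(\bar m)$. Set
$$\eta=4N^{-\gamma},\qquad t=N^{-\gamma/(1+\gamma)},$$
so that $t^\gamma=q$ and $\eta\le\eta/t=4q$. For $\nu\in K$, Jensen's inequality bounds each of $\mathbb E\|x_i-\nu\|_\chi^\gamma$, $\mathbb E\|m-\nu\|_\chi^\gamma$ and $\|\bar m-\nu\|_\chi^\gamma$ by 2.

*Step 1: covariance.* For $\lambda\in[0,1]$ and $\nu\in K$,
$$\big|\mathbb E[H(\lambda m+(1-\lambda)\nu)\cdot(m-\bar m)]\big|\le\eta.\tag{8}$$
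To see this, expand $m-\bar m=\frac1N\sum_i(x_i-\mathbb Ex_i)$. In the $i$th term, replace $x_i$ by $\mathbb Ex_i$ inside $H$. The resulting term has mean zero by independence. The mean error is at most $\frac1N\cdot2\cdot2N^{-\gamma}$, because $x_i-\mathbb Ex_i$ has total variation norm at most 2.

*Step 2: bias.* We show that $b(\nu)=\mathbb E[H(m)\cdot(\nu-\bar m)]$ satisfies $|b(\nu)|\le20q$ on $K$. Put $m_t=(1-t)m+t\nu$ and $\bar m_t=(1-t)\bar m+t\nu$.

If $F$ is monotone, (8) and the Hölder bound give
$$\begin{aligned}
0&\le\mathbb E[(H(m)-H(\bar m_t))\cdot(m-\bar m_t)]\le\eta-t\,b(\nu)+4t^{1+\gamma},\\
0&\le\mathbb E[H(m_t)\cdot(m_t-\bar m)]\le\eta+t\,b(\nu)+4t^{1+\gamma}.
\end{aligned}$$
Hence $|b(\nu)|\le8q$.

If $F$ is potential, let $\Psi$ be the potential of $H$ with $\Psi(\bar m)=0$. Integrating (8) along segments gives
$$|\mathbb E\Psi(m)|\le\eta,\qquad|\mathbb E\Psi(m_t)-\Psi(\bar m_t)|\le\eta.$$
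The Hölder bound also gives
$$\big|\Psi(\mu+t(\nu-\mu))-\Psi(\mu)-tH(\mu)\cdot(\nu-\mu)\big|\le2t^{1+\gamma}(1+\chi\cdot\mu)^\gamma.\tag{9}$$
Taking $\mu=\bar m$ yields $|\Psi(\bar m_t)|\le4t^{1+\gamma}$. Taking $\mu=m$ then yields
$$t\,\big|\mathbb E[H(m)\cdot(\nu-m)]\big|\le2\eta+8t^{1+\gamma}.$$
One more use of (8) gives $|b(\nu)|\le2\eta/t+8t^\gamma+\eta\le20q$.

*Step 3: deviations.* Put $\hat m=m_{-i}+\mathbb Ex_i/N$. For every control $u_i'$, with $\nu=\mathbb Ex_i'\in K$,
$$|J_i(u_i',m_{-i})-\bar V_i(u_i')-F(\hat m)\cdot\nu|\le2N^{-\gamma}.$$
Using $\delta(u)=0$ and then replacing $\hat m$ by $m$, we obtain
$$J_i(u_i,m_{-i})-J_i(u_i',m_{-i})\le H(m)\cdot(\mathbb Ex_i-\nu)+\theta,\tag{10}$$
where $\theta=N^{-\gamma}(4+2\|x_i-\mathbb Ex_i\|_\chi^\gamma)$. The variable $\theta$ does not depend on $u_i'$, and $\mathbb E\theta\le8q$. The mean of the right side of (10) is therefore at most $b(\mathbb Ex_i)-b(\nu)+8q\le48q$.

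If $F$ is both monotone and potential, then $\Psi\ge0$. By (9), simultaneously for all $\nu\in K$,
$$H(m)\cdot(m-\nu)\le\Psi(m)/t+2t^\gamma(1+\chi\cdot m)^\gamma .$$
The right side has mean at most $8q$. Also, $\mathbb E[H(m)\cdot(\mathbb Ex_i-m)]\le b(\mathbb Ex_i)+\eta\le24q$. Substituting in (10) gives $\rho(u)\le40q$.

*Step 4: optimality.* Let $p=1+\gamma$, and choose $n$ so that $c=n^{1/p-1}\le1/N$. On $S=\{0,1,\dots,n\}$ define
$$|\mu|_p=\Big(\sum_{k=1}^n\mu_k^p\Big)^{1/p},\qquad\alpha(\mu)=(|\mu|_p-\mu_0-c)_+,\qquad\Phi=\frac{\alpha^p}{3p}.$$
The function $\Phi$ is convex. Its gradient vanishes where $\alpha=0$, and elsewhere equals
$$F(\mu)(0)=-\tfrac13\alpha(\mu)^\gamma,\qquad F(\mu)(k)=\tfrac13\big(\alpha(\mu)\mu_k/|\mu|_p\big)^\gamma\quad(k\ge1).$$

The function $\alpha$ is 1-Lipschitz for the $\ell_1$ norm. Moreover, $\alpha(\mu)\mu_k/|\mu|_p=x(1-y/z)_+$ at $(x,y,z)=(\mu_k,\mu_0+c,|\mu|_p)$. On the convex set $\{0\le x\le z,\ y>0\}$ this expression is continuous and piecewise smooth, with all three partial derivatives bounded by 1 in absolute value. It is therefore 3-Lipschitz in $\mu$, and Assumption 2 holds with $\chi\equiv1$.

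Let $V_i=0$, and let each agent choose the law of its position. If all choose the uniform law on $\{1,\dots,n\}$, then $F(\bar m)=0$. This is a mean field equilibrium with nonnegative costs. If one agent moves to $0$, the other $N-1$ agents ensure that $|m|_p\ge(N-1)^{1/p}/N$. The deviator thus gains at least
$$\frac13\left(\frac{((N-1)^{1/p}-2)_+}{N}\right)^{\gamma}=\Big(\frac13-o(1)\Big)q .\qquad∎$$

**Remark 3.** The Wasserstein distances satisfy $W_k(\mu,\nu)^k\le2^{k-1}\|\mu-\nu\|_\chi$ for $\chi=\operatorname{dist}(\xi_0,\cdot)^k$ [19, Theorem 6.15]. Consider a monotone or potential price that is $W_k$-Lipschitz, and suppose that the $k$th moments are uniformly bounded. After rescaling, Theorem 4 gives an ex ante error $O(N^{-1/(k(k+1))})$.

This is $N^{-1/2}$ for $W_1$ and $N^{-1/6}$ for $W_2$. For such games, coupled through the costs, it improves the rate $N^{-1/d}$ obtained from [5], [6] when $d>2$ and $d>6$, respectively. Placing the set $S$ of Step 4 at the vertices of a regular simplex with unit edges shows that no better dimension-free exponent exists.

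## VI. Case Studies

We now evaluate Theorems 1 and 2 on four families of spaces. Here $\beta_N$ stands for any of $\beta_N^{\rm mon}$, $\beta_N^{\rm pot}$ and $\beta_N^{\rm lip}$, and the constants in $\asymp$ may depend on the exponents. We use two standard facts [13]. The spaces $L^p$ and $\ell_p$ have type $\min(p,2)$ for $1\le p<\infty$. If the domain or the target of $A$ has type $r$, then $T_N(A)=O(\|A\|N^{1/r-1})$.

*1) $L^p[0,1]$ with $1<p<\infty$.* The type bound, disjointly supported unit vectors and (1) give $\tau_N\asymp N^{1/\min(p,2)-1}$. Either the space or its dual has type 2, so $\beta_N\asymp N^{-1/2}$. Monotone or potential prices therefore attain the Hilbert space rate ex post, even when $p<2$.

*2) $C[0,1]$.* This space contains $\ell_1^N$ isometrically, so $\tau_N=\sqrt{2/\pi}$. By Grothendieck's theorem [20], for every bounded linear $A:C[0,1]\to C[0,1]^*$ there is a probability measure $\lambda$ such that
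$$\|Av\|\le K_G\|A\|\,\|v\|_{L^2(\lambda)}\quad\text{for all }v,$$
where $K_G<2$. Since $\mathbb E\|\sum_ig_iv_i\|_{L^2(\lambda)}^2\le N$ when $\|v_i\|\le1$, we get $\beta_N\le2N^{-1/2}$.

Thus every monotone or potential Lipschitz price has ex post error $O(N^{-1/2})$, although the aggregate may fluctuate by order one. For general Lipschitz prices the mean field approximation can fail by order one. Even then, Theorem 2 shows that all Nash equilibria have ex post error $O(N^{-1/3})$.

*3) $L^1[0,1]$.* Choose disjoint intervals $I_k$ for $1\le k\le N$ and $I_\sigma$ for $\sigma\in\{-1,1\}^N$. Let $x[k]$ and $x[\sigma]$ be the integrals of $x$ over them, and define
$$A_\pm x\cdot x'=\sum_{k,\sigma}\sigma_k\big(x[k]\,x'[\sigma]\pm x[\sigma]\,x'[k]\big).$$
Both operators have norm at most 1. The operator $A_+$ is symmetric, and $A_-$ is skew and hence monotone.

Let $v_k$ be the normalized indicator of $I_k$. Testing against the normalized indicator of $I_\sigma$ with $\sigma_k=\operatorname{sgn}(g_k)$ gives $\|A_\pm\sum_kg_kv_k\|\ge\sum_k|g_k|$. Hence $\beta_N=\tau_N=\sqrt{2/\pi}$. Monotonicity alone and a potential alone each allow an ex post error of order one, whereas together they give $N^{-1/2}$.

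*4) $\ell_p\oplus\ell_{r'}$ with $1<p\le r\le2$ and $1/r+1/r'=1$.* The space has type $p$ and contains $\ell_p$, so $\tau_N\asymp N^{1/p-1}$. Its dual has type $r$, so $\beta_N=O(N^{1/r-1})$. The symmetric and skew forms $\sum_k(x_ky_k'\pm y_kx_k')$ are bounded, because $\ell_p\subset\ell_r$. Applied to the unit vectors of $\ell_p$, they show that $\beta_N\asymp N^{1/r-1}$. Every pair of rates $\tau_N\asymp N^{-a}$ and $\beta_N\asymp N^{-b}$ with $0<a\le b\le1/2$ therefore occurs.

## VII. Conclusion

This paper determined the ex ante and ex post errors of mean field equilibria in every separable Banach space, for four classes of Lipschitz prices. General prices need the law of large numbers. Monotone or potential prices behave like their linear counterparts, and marginals of convex social costs give the Hilbert space rate everywhere. We also found the optimal dimension-free exponent for Hölder couplings through the distribution. We have not determined whether the exponent $2/3$ in Theorem 2 is optimal, and in particular whether the rate $N^{-1/3}$ on $C[0,1]$ can be improved. Coupling through the dynamics is also left for future work.
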